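# One Grid Sketch for All Linearly Sketchable, Renaming-Invariant Tasks on a Constant Number of Header Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*— A generic sketch should answer many measurement tasks from one data structure. Existing guarantees cover particular families of statistics, and most of them treat the flow ID as one opaque key. Scan and DDoS detection, however, depend on how the header fields relate to each other. We propose the Grid sketch and prove the following for any constant number of fields with $n$ values each, where $n$ is a power of two. Suppose that a task is unaffected by renaming the values of each field independently, and that some $s$-bit linear sketch solves it. Then the task can be solved from $(s+\log n)^{O(1)}$ Grid counters per traffic table, even if it is chosen after the traffic has been recorded. The same holds for $s$-bit turnstile algorithms that are correct on streams of every length. In particular, bilinear sketches match arbitrary linear sketches, up to this polynomial, on every matrix problem invariant under row and column permutations. The results concern memory only: randomness is free, decoding time is not bounded, and the exponent is large.**

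***Index Terms*— Sketches, generic measurements, traffic matrices, bilinear sketches, random permutations.**

## I. Introduction

Operators rarely know in advance which question they will ask about their traffic. UnivMon [2] and the Elastic sketch of Yang *et al.* [1] therefore serve several tasks from one data structure. Yang *et al.* support six tasks, let any chosen combination of header fields be the flow ID, and observe that the IDs of most flows need not be stored. This raises a basic question: can one structure without IDs serve *every* task that a small sketch can serve, including tasks that relate different fields?

Some restriction is necessary. One counter can measure one prescribed flow, but no small sketch can do so for all flows. A natural restriction is that the task should not depend on the *names* of addresses and ports.

This is much weaker than depending only on the multiset of flow sizes. A host scanning a million destinations, a million hosts attacking one victim, and a million unrelated connections can all have the same flow sizes. With two fields of $n$ values, we assume invariance under $(n!)^2$ permutations of the flows instead of $(n^2)!$. The resulting class contains all properties of bipartite graphs, all functions of singular values, and all cascaded norms.

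In this paper, we show that one sketch suffices for this whole class. We make the following contributions:

- We propose the Grid sketch. For $k$ fields and $s\ge\log n$, it has at most $s^{C^k}$ counters per table, where $C$ is an absolute constant. It reproduces the distribution of *any* $s$-bit linear sketch of the randomly renamed traffic (Theorem 1).
- We prove a sampling theorem for matrices $M$ over a finite abelian group $G$. The sum $\sum_i M_{i,\pi(i)}$ along a random permutation can be approximately sampled from $\mathrm{poly}(\log|G|,\log n)$ non-adaptive queries $u^{\top}Mv$ (Theorem 2).
- We deduce that the Grid sketch solves every renaming-invariant task that has a small linear sketch or a small turnstile algorithm for streams of every length (Section V). We also show that the exponent must grow with $k$ for sketches of this form.

Our theorems do not cover tasks that identify the values of two fields, as general graph problems do, or tasks that use address prefixes. They make no comparison with non-linear algorithms that only handle insertions. The proof gives $C=1205$, so the construction settles a question of principle and is not meant for deployment.

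## II. Background and Related Work

### A. Tasks and Linear Sketches

Let $n=2^\nu$. The traffic is an integer array $X$ indexed by $[n]^k\times[r]$. The first $k$ indices are header fields. The last index selects one of $r$ *tables*, such as time windows. Given integer matrices $A_1,\dots,A_k$ with $n$ columns, $X\times(A_1,\dots,A_k)$ is the array with entries

$$\sum_{i_1,\dots,i_k}A_1(\alpha_1,i_1)\cdots A_k(\alpha_k,i_k)\,X(i_1,\dots,i_k,t).$$

**Definition 1:** A *task* assigns a set of valid answers to each $X$. It is *renaming-invariant* if $X$ and $X\times(\Pi_1,\dots,\Pi_k)$ have the same valid answers for all permutation matrices $\Pi_1,\dots,\Pi_k$.

This definition includes approximation problems and promise problems.

**Definition 2:** An *$s$-bit linear sketch* is a random homomorphism $\Phi$ from the arrays to an abelian group of order at most $2^s$, together with a decoder. It solves a task with error $\delta$ if, for every $X$, the answer decoded from $\Phi(X)$ is valid with probability at least $1-\delta$.

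Bounded integer counters, modular counters and XOR cells all fit this definition.

### B. Challenges of Multi-Field Measurements

We will compress one field at a time. Three difficulties arise.

First, each value of a field carries a slice of $n^{k-1}$ numbers, so the overhead cannot be polynomial in the size of a slice. We avoid this by working with a matrix $M$, where $M_{ij}$ is the contribution of slice $i$ to $\Phi$ when it is renamed $j$. We can afford to combine the rows of $M$ in only a few ways, all fixed in advance.

Second, the right shape of query depends on $M$. A single important column calls for a rectangle with one row and many columns. A single important row calls for the opposite shape.

Third, $M$ can contain large terms of the form $a_i+b_j$. Their total must be recovered precisely, although a finite group does not allow averaging.

### C. Generic Methods for Measurements

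Universal sketching grew out of the subsampling method of Indyk and Woodruff [3]. It covers monotone frequency sums [4], nearly all frequency sums [5], symmetric norms [6], and moments with harmonic or Lévy–Khintchine representations [7], [8]. These are the closest earlier results. Each concerns a specified family of functions that are symmetric in all keys.

For several fields there are sketches for particular tasks, including cascaded norms [9], independence [10], partial-key queries [11], and graph queries after hashing the endpoints [12]. The product form of our sketch is standard and appears in [10], [12]. Bilinear and general linear sketches are studied as separate models in [13]. We know of no earlier completeness theorem for two or more fields.

Turnstile algorithms can be converted into linear sketches [14], [15], though this can fail if the streams are restricted [16]. The resulting sketch depends on the algorithm, whereas ours does not.

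We borrow several ideas. Random renaming is used for streaming lower bounds in [17], and Chailloux [18] uses symmetry to simulate quantum queries. Spanning a large spectrum by a dissociated set is standard in additive combinatorics [19], and large spectra are used to construct sketches in [20]. Sums along random permutations go back to Hoeffding [21], and Roos [22] proves bounds of the type in Lemma 3. Our last decoding step is the exponential mechanism [23].

## III. Grid Sketches

### A. Basic Version

Throughout, $s$ is an integer with $s\ge\max(\nu,s_0)$, where $s_0$ is a sufficiently large absolute constant.

**Rationale:** We record rectangles of every shape. The decoder later chooses a shape for each part of the matrix, according to whether that part contains an "elephant" column.

**Data structure:** Let $m$ be the power of two in $[s^{200},2s^{200})$. We define a random matrix $\mathcal A(s)$ with $n$ columns. If $n<m^2$, it is the identity. Otherwise it has two kinds of rows.

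1) *Group rows.* Order $[n]$ uniformly at random, and cut the list into $m$ *blocks* of length $w=n/m$. For each $p=1,2,4,\dots,w$, cut each block into consecutive groups of size $p$. Include the indicator vectors of the first $m$ groups of each block, or of all its groups if there are fewer.

2) *Probe rows.* A *probe of size $p$* is the count vector of $p$ independent uniform elements of $[n]$. For each $p=1,2,4,\dots,n$, include $3m^3$ independent probes.

There are at most $s^{602}$ rows. Put $s_1=s$ and $s_{f+1}=s_f^{1205}$, and draw independent matrices $A_f\sim\mathcal A(s_f)$ for $1\le f\le k$. The *Grid sketch* of $X$ is $X\times(A_1,\dots,A_k)$. It has at most $s^{1205^k}$ counters per table. If the entries of $X$ are bounded by $N$, each counter needs $O(\log(n^kN))$ bits.

**Insertion:** A packet $(i_1,\dots,i_k)$ adds $\prod_f A_f(\alpha_f,i_f)$ to counter $(\alpha_1,\dots,\alpha_k)$ of its table. No ID is stored. Sketches that use the same matrices are merged exactly by addition.

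**Query:** The operator names any linear sketch, and the decoder imitates it in the following sense.

**Theorem 1:** *For every homomorphism $\Phi$ into an abelian group of order at most $2^s$, there is a randomized decoder with the following property. For every $X$, its output on the Grid sketch of $X$ is within total variation distance $k/s$ of*

$$\Phi\big(X\times(\Pi_1,\dots,\Pi_k)\big),$$

*where the $\Pi_f$ are independent uniform permutation matrices.*

The output distribution is taken over both the matrices $A_f$ and the decoder's coins. Theorem 1 follows from a statement about a single matrix.

**Theorem 2:** *Let $G$ be an abelian group with $|G|\le2^s$, and let $A,A'\sim\mathcal A(s)$ be independent. There is a randomized decoder such that, for every $M\in G^{n\times n}$, its output on $AMA'^{\top}$ is within total variation distance $1/s$ of*

$$S=\sum_{i=1}^nM_{i,\pi(i)},$$

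*where $\pi$ is a uniform permutation.*

*Proof of Theorem 1 from Theorem 2:* We replace the permutations one at a time, starting with $\Phi_1=\Phi$. Before step $f$, it remains to sample

$$\Phi_f\big(X\times(A_1,\dots,A_{f-1},\Pi_f,\dots,\Pi_k)\big).\tag{1}$$

Here $\Phi_f$ is a homomorphism chosen by the decoder, and its target group has order at most $2^{s_f}$.

Condition on everything in (1) except $\Pi_f$. Let $Y$ be the array in (1) with $\Pi_f$ replaced by the identity. Place slice $i$ of $Y$ along field $f$ at position $j$, set all other slices to zero, and let $M_{ij}$ be the value of $\Phi_f$ on the result. Then (1) equals $\sum_iM_{i,\pi(i)}$.

By Theorem 2, it suffices to know $A_fMA'^{\top}$, where the decoder draws $A'\sim\mathcal A(s_f)$ itself. For fixed $A'$, this matrix is a homomorphic function of the combinations of slices given by the rows of $A_f$. Call this function $\Phi_{f+1}$. It has at most $s_f\cdot s_f^{1204}=s_{f+1}$ bits.

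After $k$ steps, (1) is a function of the Grid sketch. The errors add up to at most $\sum_f1/s_f\le k/s$. □

### B. The Decoder for Theorem 2

If $n<m^2$, the decoder sees $M$ and samples $S$ exactly. Assume from now on that $n\ge m^2$.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi\mathrm ix}$. A *character* is a homomorphism $\chi:G\to\mathbb T$. For $z\in\mathbb C$, define $\arg z\in\mathbb T$ by $z=|z|e(\arg z)$, with $\arg0=0$. Both $e$ and $\arg$ act on vectors coordinatewise. Set

$$T=s^4,\qquad\varepsilon=T^{-20},\qquad L=\log_2(w/m).$$

Note that $m\ge T^{50}$. *Row probes* come from $A$, and *column probes* come from $A'$.

**Step 1: Select characters.** Let $w_0=n/D$, where $D$ is the power of two in $[C_1s,2C_1s)$ and $C_1$ is a large constant. For $p=1,2,4,\dots,w_0$, define

$$t_p(\chi)=\mathbb E\big[1-\cos2\pi\chi(u^{\top}Mv)\big].$$

Here $u$ is the difference of two row probes of size $p$, and $v$ is the difference of two column probes of size $w_0/p$.

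Estimate every $t_p(\chi)$ from $m^3$ independent pairs $(u,v)$. This leaves $m^3$ unused probes of each size on each side. Let $\Gamma$ consist of the characters whose estimates are all at most $1/1000$.

Choose a maximal set $\chi_1,\dots,\chi_d\in\Gamma$ with distinct subset sums. Then $d\le s$, and every member of $\Gamma$ is a combination of these characters with coefficients in $\{0,\pm1\}$. Put $h=(\chi_1,\dots,\chi_d):G\to\mathbb T^d$.

**Step 2: Sample on the torus.** Let $\hat\zeta(p,v)\in\mathbb C^d$ be the average of $e(h(u^{\top}Mv))$ over $m^3$ unused row probes $u$ of size $p$. Define $\hat\zeta'(p,u)$ in the same way using column probes.

Pair the row blocks with the column blocks in order. We call each pair a *cell*. Within a cell, we use the following notation:

- $j_1,\dots,j_w$ are its columns, and $C_l$ is the set of the first $w/2^l$ of them.
- $B^l_t$ is its $t$-th group of $2^l$ rows, and $R_l=B^l_1$.
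- $v_l=\mathbf 1_{C_{l+1}}-\mathbf 1_{C_l\setminus C_{l+1}}$ and $u_l=\mathbf 1_{R_l}-\mathbf 1_{R_{l+1}\setminus R_l}$.

The cell *stops* at the first level $\tau<L$ with

$$d-|\hat\zeta(2^\tau,v_\tau)|^2>\varepsilon.$$

If there is no such level, put $\tau=L$. Define the corrections

$$\hat\beta_l=\arg\hat\zeta(2^l,v_l),\qquad\hat\alpha_l=\arg\hat\zeta'(w/2^{l+1},u_l).$$

Write $M(R,C)$ for the sum of $M$ over $R\times C$. The cell contributes

$$\begin{cases}\displaystyle\sum_{t\le m}h\big(M(B^L_t,j_t)\big)-\sum_{l<L}\hat\beta_l&\text{if }\tau=L,\\[3mm]\displaystyle h\big(M(R_\tau,C_\tau)\big)-\sum_{l<\tau}\hat\beta_l-\sum_{\tau\le l<\log_2w}\hat\alpha_l&\text{if }\tau<L.\end{cases}\tag{2}$$

All these quantities can be computed from $AMA'^{\top}$. Let $\Theta\in\mathbb T^d$ be the sum of the contributions of the $m$ cells.

**Step 3: Return to the group.** Output $z\in G$ with probability proportional to $\exp(-s^6\,\mathrm{dist}(h(z),\Theta))$, where dist is the Euclidean distance on $\mathbb T^d$.

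## IV. Formal Analysis

We write $\lesssim$ for inequality up to an absolute constant, and $c$ for a positive absolute constant. The distance from $x$ to the nearest integer is $\langle x\rangle$. For a function $f$ from $[n]$ to a Euclidean space, $\|f\|^2=\frac1n\sum_i|f(i)|^2$. We call $f$ *centered* if its sum is zero. We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$.

### A. Performance of Character Selection

**Definition 3:** The *weight* of a character is

$$V(\chi)=\min_{a,b\in\mathbb T^n}\frac1n\sum_{i,j}\langle\chi(M_{ij})-a_i-b_j\rangle^2.$$

Fix a minimizer and write

$$\chi(M_{ij})=a_i+b_j+y_{ij}\pmod1,\qquad|y_{ij}|\le\tfrac12.\tag{3}$$

Every row and column of $y$ is centered, because otherwise subtracting its mean would lower the objective. Minimality also gives

$$\sum_i\langle y_{ij}-x\rangle^2\ge\sum_iy_{ij}^2\qquad\text{for all }j\text{ and }x.\tag{4}$$

Let $\Delta=\chi(M_{ij}-M_{ij'}-M_{i'j}+M_{i'j'})$, with four independent uniform indices. For fixed $i',j'$, it has the form $\chi(M_{ij})-a'_i-b'_j$. Hence

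$$\mathbb E\langle\Delta\rangle^2\ge V(\chi)/n.\tag{5}$$

For $f=(f_1,\dots,f_d)$ with values in $\mathbb T^d$ or $\mathbb R^d$, define

$$N_p(f)^2=\sum_{q=1}^d\big(1-|\mathbb E_i\,e(f_q(i))|^{2p}\big)=\sum_{q=1}^d\mathbb E\,2\sin^2(\pi\,u\cdot f_q),$$

where $u$ is the difference of two probes of size $p$. The second expression shows that $N_p$ is even and subadditive. We will use the inequalities $8\langle x\rangle^2\le2\sin^2\pi x\le2\pi^2x^2$. In particular,

$$N_p(f)^2\le4\pi^2p\|f\|^2\qquad\text{for real }f.\tag{6}$$

**Lemma 3:** *$|\mathbb E\,e(\chi(S))|\le3e^{-cV(\chi)}$.*

*Proof:* Order the rows and the columns at random and group them into consecutive pairs. Match the $t$-th row pair to the $t$-th column pair in one of the two possible ways, using a fair coin. This generates a uniform $\pi$. Let $\Delta_t$ be the value of $\Delta$ on the $t$-th quadruple. Averaging over the coins gives

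$$|\mathbb E\,e(\chi(S))|\le\mathbb E\prod_t|\cos\pi\Delta_t|\le\mathbb E\exp\Big(-\sum_t\langle\Delta_t\rangle^2\Big).$$

Put $g=\mathbb E\langle\Delta\rangle^2$, and assume $g>0$. The *share* of a row is the fraction of $g$ contributed by quadruples containing it. The shares sum to at most 2, and each is at most $1/(ng)$.

By the Chernoff bound for sampling without replacement [24], the first $n/32$ rows have total share at most $1/4$, except with probability $e^{-cng}$. The same holds for columns.

As long as the rows used so far and the columns used so far each have share at most $1/4$, the conditional mean of $\langle\Delta_t\rangle^2$ is at least $g/2$. The conditional mean of $e^{-\langle\Delta_t\rangle^2}$ is then at most $1-g/4$. The expectation is therefore at most $2e^{-cng}+(1-g/4)^{n/64}$. Now apply (5). □

**Lemma 4:** *With probability at least $1-s^{-2}$, every $\chi\notin\Gamma$ has $|\mathbb E\,e(\chi(S))|\le2^{-3s}$, and every $\chi\in\Gamma$ has $V(\chi)\lesssim s^2$.*

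*Proof:* By Hoeffding's inequality and a union bound, all estimates in Step 1 are accurate to $1/2000$ with the stated probability. Assume that they are.

Since $u$ and $v$ have sum zero, $\chi(u^{\top}Mv)=u^{\top}yv$ modulo 1. This is a signed sum of $4w_0$ uncorrelated terms, each with mean square $V(\chi)/n$. Hence $t_p(\chi)\le8\pi^2V(\chi)/D$. If $\chi\notin\Gamma$, then $V(\chi)\gtrsim C_1s$. Lemma 3 gives the first claim when $C_1$ is large.

Now let $\chi\in\Gamma$, so that $t_p(\chi)\le3/2000$ for every $p$. Put $f_{jj'}=\chi(M_{\cdot j}-M_{\cdot j'})$ and $\sigma_{jj'}=N_1(f_{jj'})^2$. The function $\chi(Mv)$ is a sum of $w_0/p$ independent copies of $f_{jj'}$. Its partial sums $W_t$ satisfy

$$\mathbb E\,N_p(W_t)^2=1-\mathbb E_u\big|\mathbb E_j\,e(\chi(u^{\top}M_{\cdot j}))\big|^{2t}\le t_p(\chi).$$

Etemadi's inequality [25] for sums of independent terms states that

$$\Pr\{\max_tN_p(W_t)\ge3x\}\le3\max_t\Pr\{N_p(W_t)\ge x\}.$$

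It applies to $N_p$ because its proof uses only independence and the triangle inequality. For $x=0.1$, the right side is at most $300\,t_p(\chi)<1/2$.

If one summand has $\sigma_{jj'}\ge1/p$, then $N_p(f_{jj'})^2=1-(1-\sigma_{jj'})^p\ge1/2$. Some partial sum then has $N_p\ge0.3$. Thus, with probability more than $1/2$, none of the $w_0/p$ summands has this property. It follows that $\Pr\{\sigma_{jj'}\ge1/p\}\le p/w_0$.

Summing over the powers of two and using (5), we obtain

$$\frac{8V(\chi)}n\le\mathbb E\,\sigma_{jj'}\le\frac1{w_0}+\sum_p\frac2p\cdot\frac p{w_0}\lesssim\frac\nu{w_0}.$$

Hence $V(\chi)\lesssim\nu D\lesssim s^2$. □

### B. Performance of Torus Sampling

Fix an outcome of Step 1 that satisfies Lemma 4. The randomness used in Step 2 is independent of it. Apply (3) to each coordinate of $h$, so that now $a_i,b_j\in\mathbb T^d$ and $y_{ij}\in\mathbb R^d$. Let $y_j$ denote column $j$ of $y$. Lemma 4 and (4) give

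$$\sum_j\|y_j\|^2\le T,\qquad N_p(y_j)^2\ge1-e^{-8p\|y_j\|^2}.\tag{7}$$

We also have $d,\nu\le T$.

For random vectors, write $Y\approx Y'$ if $|\mathbb E\phi(Y)-\mathbb E\phi(Y')|\lesssim T^{-2}$ for every 1-Lipschitz, $\mathbb Z^d$-periodic function $\phi$. Our goal is $\Theta\approx h(S)$.

In each cell, define

$$Z_l=\sum_{t\le w/2^l}y(B^l_t,j_t),\qquad\tilde Z=\begin{cases}Z_L&\text{if }\tau=L,\\y(R_\tau,C_\tau)&\text{if }\tau<L.\end{cases}$$

Let $\theta_0=\sum_ia_i+\sum_jb_j$. Then $h(S)$ has the distribution of $\theta_0+\sum_{\rm cells}Z_0$. We will pass from $Z_0$ to $Z_\tau$, then to $\tilde Z$, and finally to (2).

*1) Moment Bounds:* We first compare sampling with and without replacement.

**Lemma 5:** *Let $i_1,\dots,i_q$ be a uniform sequence of distinct elements of $[n]$. It can be coupled with independent uniform elements $i_1^*,\dots,i_q^*$ so that all centered functions $f_1,\dots,f_q$ satisfy*

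$$\mathbb E\Big|\sum_tf_t(i_t)\Big|^2\le2\sum_t\|f_t\|^2,\qquad\mathbb E\Big|\sum_t\big(f_t(i_t)-f_t(i_t^*)\big)\Big|^2\lesssim\frac qn\sum_t\|f_t\|^2.$$

*Proof:* Set $i_t=i_t^*$ unless that element has been used, in which case choose a uniform unused element. The joint distribution is invariant under renaming. Therefore any two of the indices, $I$ and $J$, and any centered $f,g$ satisfy

$$\mathbb E[f(I)\cdot g(J)]=\frac{n\Pr\{I=J\}-1}{n-1}\;\mathbb E_i[f(i)\cdot g(i)].$$

Indices at different positions coincide with probability $0$ or $1/n$. Also, $\Pr\{i_t\ne i_t^*\}\le q/n$. Expand both squares and use $(\sum_t\|f_t\|)^2\le q\sum_t\|f_t\|^2$. □

For $l<L$, define

$$F_l=\sum_jv_l(j)\,y_j,\qquad\lambda_l=2^l\|F_l\|^2,\qquad\mu_l=2^l\sum_{j\in C_l}\|y_j\|^2.$$

Since $v_l$ has sum zero, the expectation of $\hat\zeta(2^l,v_l)$ over the probes is, coordinatewise,

$$\zeta_l=e(\beta_l)\big(\mathbb E_i\,e(F_l(i))\big)^{2^l},\qquad\beta_l=2^l\sum_jv_l(j)\,b_j.\tag{8}$$

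In particular, $d-|\zeta_l|^2=N_{2^l}(F_l)^2$.

Call the estimates *accurate* if every coordinate of every $\hat\zeta(2^l,v_l)$ and $\hat\zeta'(w/2^{l+1},u_l)$, in all cells, is within $1/m$ of its expectation. Given the two orderings, this fails with probability at most $m^{-2}$, by Hoeffding's inequality. For accurate estimates, the stopping rule and (6) give

$$\tau=l\ \Rightarrow\ \lambda_l\gtrsim\varepsilon,\qquad\qquad\tau>l\ \Rightarrow\ N_{2^l}(F_l)^2\le2\varepsilon.\tag{9}$$

**Lemma 6:** *For $l<L$, the following hold.*

*(a) $\mathbb E\mu_l\le T/m$, $\ \mathbb E[\lambda_l\mid C_l]\le2\mu_l$, and $\mathbb E[\lambda_l^2\mid C_l]\le12\mu_l^2$.*

*(b) Fix a position $p\le|C_l|$ and signs $\sigma_t$. Given $j_p$, both $2^l\sum_{t\ne p}\|y_{j_t}\|^2$ and $2^l\|\sum_{t\ne p}\sigma_ty_{j_t}\|^2$ have mean $\lesssim T/m$. The sums range over $t\le|C_l|$.*

*(c) $\mathbb E[\mu_l;\ \mu_l>4\varepsilon,\ \tau>l]\lesssim T^2/(m^2\varepsilon)$.*

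*Proof:* (a) Each column lies in $C_l$ with probability $1/(m2^l)$, which gives the first bound. Given $C_l$, its random split into halves can be generated by pairing its columns at random and tossing a coin for each pair. Then $F_l$ is a sum of vectors $x_t=y_j-y_{j'}$ with independent signs, and $2^l\sum_t\|x_t\|^2\le2\mu_l$. Such a sum has second moment $\sum_t\|x_t\|^2$ and fourth moment at most $3(\sum_t\|x_t\|^2)^2$.

(b) The other columns are sampled without replacement from a population with mean $-y_{j_p}/(n-1)$ and mean square at most $T/(n-1)$. This gives the first bound. For the second, center the population and apply Lemma 5. The result is $\lesssim2^l(|C_l|T/n+|C_l|^2T/n^2)\lesssim T/m$.

(c) For any event $E$, expanding $\mu_l$ over the positions gives

$$\mathbb E[\mu_l;E]\le\frac Tm\max_{p,j}\Pr\{E\mid j_p=j\}.$$

Take $E=\{\mu_l>4\varepsilon,\ \tau>l\}$. There are two cases.

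*Case 1:* $2^l\|y_j\|^2\le2\varepsilon$. Then the other columns must contribute more than $2\varepsilon$ to $\mu_l$.

*Case 2:* $2^l\|y_j\|^2>2\varepsilon$. Then $N_{2^l}(y_j)^2\ge8\varepsilon$ by (7). If the estimates are accurate, (9) and subadditivity give $N_{2^l}(F_l-v_l(j)y_j)^2\ge2\varepsilon$. By (6), $2^l\|F_l-v_l(j)y_j\|^2\gtrsim\varepsilon$.

In both cases, (b) and Markov's inequality bound the conditional probability by $O(T/(m\varepsilon))+m^{-2}$. □

*2) Error of Halving the Columns:* Each level discards half of the columns and gives twice as many rows to those that remain.

**Lemma 7:** *$\sum_{\rm cells}Z_0\approx\sum_{\rm cells}Z_\tau$.*

*Proof:* Convolve $\phi$ with a Gaussian of standard deviation $T^{-3}$ per coordinate. This changes $\phi$ by at most $T^{-3}\sqrt d\le T^{-2}$. Its second and third derivatives then have operator norm $\lesssim T^6$.

Let $\mathcal F$ consist of the probes and the unordered row and column sets of all cells. Given $\mathcal F$, the cells are independent. Following Lindeberg's method, replace $Z_0$ by $Z_\tau$ in one cell at a time and average over the other cells. For each cell and each $l<L$, we must then bound

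$$\mathbb E[\psi(Z_{l+1})-\psi(Z_l);\ \tau>l],\tag{10}$$

where the function $\psi$ is determined by $\mathcal F$ and obeys the same derivative bounds.

Let $K$ and $K'$ be the first and second halves of the list $C_l$, each of length $q$. For a list $J$ of $q$ columns, put

$$Y(J)=\sum_{t\le q}y(B^l_t,J_t),\qquad Y'(J)=\sum_{t\le q}y(B^l_{q+t},J_t).$$

Then $Z_l=Y(K)+Y'(K')$. Given $\mathcal F$ and the column order, $Z_{l+1}$ is distributed as $Y(K)+Y'(K)$.

Exchanging $K$ and $K'$ conjugates $\hat\zeta(2^l,v_l)$ and leaves the earlier tests unchanged. It therefore preserves the event $\tau>l$. Averaging (10) with its exchanged version gives

$$\tfrac12\,\mathbb E\big[\psi(z+U+U')-\psi(z+U)-\psi(z+U')+\psi(z);\ \tau>l\big],$$

where $z=Y(K')+Y'(K')$, $U=Y(K)-Y(K')$ and $U'=Y'(K)-Y'(K')$. By Taylor's formula, this second difference equals

$$\psi''(0)[U,U']+O\big(T^6\,\Psi(\xi,\xi')\big).$$

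Here $\xi=|Y(K)|+|Y(K')|$, $\ \xi'=|Y'(K)|+|Y'(K')|$, and $\Psi(\xi,\xi')=\xi\xi'\min(1,\xi+\xi')$.

*The quadratic term.* Let $R$ be the row set of the cell. Given $\mathcal F$ and the column order, the mean of this term is

$$\frac{4^l}{w(w-1)}\sum_{i\ne i'\in R}\psi''(0)[F_l(i),F_l(i')].$$

Its absolute value is

$$\lesssim\frac{T^64^l}{w^2}\Big(\Big|\sum_{i\in R}F_l(i)\Big|^2+\sum_{i\in R}|F_l(i)|^2\Big).$$

Average over $R$ using Lemma 5. The result is $\lesssim T^6(2^l/w)\lambda_l\le T^6\lambda_l/m$, which has expectation $\lesssim T^7/m^2$.

*The remainder.* Condition only on the column order and the probes. Use Lemma 5 to replace the rows of the cell by independent rows. This turns $\xi,\xi'$ into independent variables $\xi_*,\xi'_*$. All four variables have second moment $\lesssim\mu_l$, and the two replacement errors have second moment $\lesssim\mu_l/m$.

Independence gives $\mathbb E\Psi(\xi_*,\xi'_*)\lesssim\mu_l\min(1,\sqrt{\mu_l})$. Moreover,

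$$|\Psi(\xi,\xi')-\Psi(\xi_*,\xi'_*)|\le2\xi'|\xi-\xi_*|+2\xi_*|\xi'-\xi'_*|,$$

and the right side has mean $\lesssim\mu_l/\sqrt m$. By Lemma 6(a) and (c),

$$\mathbb E[\Psi(\xi,\xi');\ \tau>l]\lesssim\frac Tm\Big(\sqrt\varepsilon+\frac1{\sqrt m}+\frac T{m\varepsilon}\Big)\lesssim\frac{T^{-9}}m.$$

Thus (10) is $O(T^{-3}/m)$. There are at most $mT$ such terms. □

*3) Error of Stopping:* A cell that stops early is typically dominated by one column, so one rectangle can replace it.

**Lemma 8:** *$\sum_{\rm cells}Z_\tau\approx\sum_{\rm cells}\tilde Z$.*

*Proof:* Suppose a cell stops at $l<L$. Choose a position $p\le|C_l|$ with probability proportional to $\|y_{j_p}\|^2$, or uniformly if $\mu_l=0$. In the definition of $Z_l$, exchange the row groups $B^l_1$ and $B^l_p$, and call the result $Z'_l$. These choices do not depend on the row order. Making the exchange in every stopped cell therefore preserves the distribution of $\sum Z_\tau$.

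Column $j_p$ contributes the same amount to $Z'_l$ and to $y(R_l,C_l)$. By Lemma 5, the mean of $|Z'_l-y(R_l,C_l)|$ over the row order is $\lesssim\sqrt{\rho_p}$, where

$$\rho_p=2^l\sum_{t\ne p}\|y_{j_t}\|^2+2^l\Big\|\sum_{t\ne p}y_{j_t}\Big\|^2.$$

For accurate estimates, (9) gives $\mathbf 1_{\{\tau=l\}}\lesssim\lambda_l/\varepsilon$. The average of $\sqrt{\rho_p}$ over the choice of $p$ depends only on the set $C_l$. By Lemma 6(a) and (b), the expected cost of this cell and level is

$$\lesssim\frac1\varepsilon\,\mathbb E[\mu_l\sqrt{\rho_p}]=\frac1\varepsilon\sum_{t\le|C_l|}\mathbb E\big[2^l\|y_{j_t}\|^2\sqrt{\rho_t}\big]\lesssim\frac1\varepsilon\Big(\frac Tm\Big)^{3/2}.$$

The sum over cells and levels is $\lesssim T^{5/2}/(\varepsilon\sqrt m)\le T^{-2}$. Inaccurate estimates cost at most $\sqrt d\,m^{-2}$, because $\phi$ varies by at most $\sqrt d$. □

*4) Error of the Corrections:* The phase estimates are biased. We show that the biases of the column corrections cancel, and that the row corrections are rarely used.

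**Lemma 9:** *$\Theta\approx\theta_0+\sum_{\rm cells}\tilde Z$.*

*Proof:* Write $a(R)$ and $b(C)$ for sums over sets, and put $\alpha_l=(w/2^{l+1})\sum_iu_l(i)a_i$. Then

$$\beta_l=2^{l+1}b(C_{l+1})-2^lb(C_l),\qquad\alpha_l=\frac w{2^l}a(R_l)-\frac w{2^{l+1}}a(R_{l+1}).$$

If the exact $\alpha_l$ and $\beta_l$ were used in (2), the sums would telescope. The cell would contribute $\tilde Z$ plus the sum of $a$ over its rows and of $b$ over its columns. It remains to bound the estimation errors.

Each coordinate $f$ of $F_l$ is centered, so $|\mathbb E_i\,e(f(i))-1|\le2\pi^2\|f\|^2$. Also, $\langle\arg z-x\rangle\le|z-e(x)|$ for all $z$ and $x$. By (8), accurate estimates satisfy

$$\mathrm{dist}(\hat\beta_l,\beta_l)\lesssim\lambda_l+T/m.\tag{11}$$

*Row corrections.* The transposed version of (11) and Lemma 6(a) give $\mathbb E\,\mathrm{dist}(\hat\alpha_l,\alpha_l)\lesssim T/m$. This argument does not use $l<L$, so it applies to every $l<\log_2w$.

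These errors depend only on the row order and the column probes, so they are independent of $\tau$. By (9) and Markov's inequality, $\Pr\{\tau<L\}\lesssim T^2/(m\varepsilon)$. The total expected error is therefore

$$\lesssim mT\cdot\frac{T^2}{m\varepsilon}\cdot\frac Tm\le T^{-2}.$$

*Column corrections.* When $\tau>l$, no coordinate of $\hat\zeta(2^l,v_l)$ is zero. Exchanging the halves of $C_l$ then negates $\hat\beta_l-\beta_l$.

Lift this difference to a vector $E_l\in[-\frac12,\frac12]^d$. Resolve ties by the sign of $v_l$ at the smallest element of $C_l$, so that the exchange also negates $E_l$. Put $E_l=0$ when $\tau\le l$.

Given $\mathcal F$ and $C_0,\dots,C_l$, the vector $E_l$ has mean zero. Given $\mathcal F$, different cells are independent. All these errors are therefore orthogonal.

Split according to whether $\mu_l\le4\varepsilon$. Using (11), the bound $|E_l|^2\le d$, and Lemma 6, we obtain

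$$\mathbb E|E_l|^2\lesssim\frac{T^2}{m^2}+\mathbb E[\lambda_l^2;\ \mu_l\le4\varepsilon]+d\Pr\{\mu_l>4\varepsilon,\ \tau>l\}\lesssim\frac{\varepsilon T}m+\frac{T^3}{m^2\varepsilon^2}.$$

The sum over cells and levels is $\lesssim T^{-6}$. Hence the total error has expected norm $\lesssim T^{-3}$. □

Lemmas 7–9 together show that $\Theta\approx h(S)$.

### C. Performance of the Full Decoder

It remains to turn closeness on the torus into closeness in total variation.

**Lemma 10:** *Suppose $|\mathbb E\,e(\chi(S))|\le2^{-3s}$ for all $\chi\notin\Gamma$. Let $W\in G$ be independent of $S$, with $|1-\mathbb E\,e(\chi(W))|\le\eta$ for all $\chi\in\Gamma$. Then the total variation distance between $S+W$ and $S$ is $\lesssim s^2\eta+2^{-2s}$.*

*Proof:* Fix $f:G\to[-1,1]$ and write $f=\sum_\chi\hat f_\chi\,e(\chi(\cdot))$, where $|\hat f_\chi|\le1$. Add to $S$ a Poisson number, with mean $t$, of independent copies of $W$. The expectation of $f$ becomes

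$$g(t)=\sum_\chi\hat f_\chi\;\mathbb E\,e(\chi(S))\;\exp\big(-t(1-\mathbb E\,e(\chi(W)))\big).$$

We have $|g(t)|\le1$ and $g'(0)=\mathbb Ef(S+W)-\mathbb Ef(S)$. The characters outside $\Gamma$ contribute at most $2^{-2s}$ to $g(t)$, and at most $2^{1-2s}$ to $g'(0)$.

On $[0,1/\eta]$, the remaining sum differs from its Taylor polynomial of degree $s+2$ by at most $3\cdot2^s/(s+3)!\le1$. The real part of that polynomial is therefore bounded by 3 on this interval.

The Markov brothers' inequality states that a real polynomial of degree $q$, bounded by $B$ on an interval of length $\ell$, has derivative bounded by $2q^2B/\ell$ there. Hence $|g'(0)|\le6(s+2)^2\eta+2^{1-2s}$. □

*Proof of Theorem 2:* Assume the conclusions of Lemma 4. Let $\kappa_\theta$ be the output distribution of Step 3 on input $\theta$.

Changing $\theta$ to $\theta'$ changes each probability by a factor of at most $\exp(2s^6\,\mathrm{dist}(\theta,\theta'))$. The probability of any event is thus a $2s^6$-Lipschitz function of $\theta$. Since $\Theta\approx h(S)$, replacing $\Theta$ by $h(S)$ costs $\lesssim s^6T^{-2}=s^{-2}$ in total variation.

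On input $h(S)$, Step 3 outputs $S+W$, where $W\sim\kappa_0$ is independent of $S$. The normalizing constant of $\kappa_0$ is at least 1, so the entropy of $W$ in nats is at least $s^6\,\mathbb E\,\mathrm{dist}(h(W),0)$. This entropy is at most $s$. Therefore $\mathbb E\,\mathrm{dist}(h(W),0)\le s^{-5}$.

Every $\chi\in\Gamma$ is a signed sum of coordinates of $h$. Lemma 10 thus applies with $\eta=2\pi\sqrt s\cdot s^{-5}$, and $S+W$ is within $O(s^{-2})$ of $S$.

The total error, including the failure probability in Lemma 4, is $O(s^{-2})$. This is at most $1/s$ for $s\ge s_0$. □

### D. Necessity of Polynomial Overhead

**Theorem 11:** *For $2\le t\le\sqrt n$, there is a renaming-invariant task with an $O(kt\log n)$-bit linear sketch of error $1/3$ and the following property. Any sketch $X\times(A_1,\dots,A_k)$ that solves it with error $1/3$, using integer matrices of fixed sizes with entries bounded by $n$, has at least $(ct)^k$ counters.*

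*Proof:* Promise that $X$ has at most $t$ nonzero entries, all in $[n]$, and ask for their multiset. There are $n^{O(kt)}$ inputs. Hence $O(kt)$ random linear equations modulo a prime in $(n,2n]$ identify the input with probability at least $2/3$.

Now restrict $X$ to a fixed line along field $f$, with values $x\in\mathbb Z^n$. Given the matrices, the product sketch is determined by $A_fx$. If $A_f$ has $q_f$ rows, this vector takes at most $(2n^3+1)^{q_f}$ values. There are at least $\binom nt\ge n^{t/2}$ different answers, so $q_f\gtrsim t$. This holds for every $f$. □

## V. Applications

**Invariant Tasks:** The main consequence is that the task can be chosen after the measurement.

**Theorem 12:** *If an $s$-bit linear sketch solves a renaming-invariant task with error $\delta$, then the Grid sketch with parameter $s$ solves it with error $\delta+k/s$.*

*Proof:* Draw the given sketch $\Phi$ at query time, imitate it using Theorem 1, and run its decoder. An answer that is valid for the renamed traffic is also valid for $X$. □

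**Tasks That Name Hosts or Flows:** Suppose a query names $t$ field values, and its answer is invariant when the traffic and the query are renamed together. Encode each named value by an extra indicator table that is constant along the other fields. The decoder can compute the Grid counters of these tables itself. Extend $\Phi$ by one counter modulo $n$ per table, which reads off the indicated value. Theorem 1 then applies with parameter $s+t\nu$.

For yes/no queries about a host or a flow, with total error bounded away from $1/2$, majority votes over $O(k\log n)$ independent copies answer all queries at once. This gives lists of heavy hitters, heavy changes, scanners or DDoS victims whenever a small linear sketch can find them. In particular, one Grid sketch covers the six tasks of [1] for every choice of flow key, at every accuracy that a linear sketch of the given size achieves.

**Non-Linear Algorithms With Deletions:** An *$s$-bit turnstile algorithm* is a random automaton with at most $2^s$ states that reads updates $\pm1$ to $X$. Its randomness is fixed in advance. The reduction below is essentially that of [14], [15]. We include the proof to obtain the exact form that we need.

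**Theorem 13:** *Theorem 12 also holds for $s$-bit turnstile algorithms that have error at most $\delta$ on every stream, of any length.*

*Proof:* There are finitely many transition tables. Let $\mathcal M$ be the finite monoid of maps that streams induce on all of them simultaneously. Let $\mathcal M_X$ consist of the maps induced by streams with sum $X$. Choose an idempotent $\iota$ in the minimal ideal of $\mathcal M_0$, and put $H_X=\iota\mathcal M_X\iota$.

Then $H_0$ is a group and $H_XH_Y\subseteq H_{X+Y}$. Each $g\in H_X$ therefore has an inverse in $H_{-X}$, and $H_X=gH_0=H_0g$. Consequently, in each automaton, the arrays act on the $H_0$-orbits within the image of $\iota$.

Let $q_0$ be the initial state. The orbit $q_0H_X$ depends only on $X$ modulo a stabilizer of index at most $2^s$, so it is an $s$-bit linear sketch. Decode it by taking the output of a uniform state in the orbit.

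This is the same as applying a uniform element of $H_X$. Such an element is induced by a random stream with sum $X$ that is independent of the chosen automaton. The error is therefore at most $\delta$, and Theorem 12 applies. □

**Matrix Problems:** For $k=2$, the Grid sketch is the bilinear sketch $A_1XA_2^{\top}$. Consider any problem on integer matrices that is invariant under row and column permutations. Examples include estimating rank, singular values, cascaded norms or bipartite matching size. If the problem has an $s$-bit linear sketch, then $(s+\log n)^{O(1)}$ non-adaptive queries $u^{\top}Xv$ solve it.

Equivalently, an $n^{\Omega(1)}$ lower bound for this one explicit distribution of queries implies an $n^{\Omega(1)}$ lower bound, at any smaller constant error, for all linear sketches. The same lower bound then holds for the turnstile algorithms of Theorem 13.

## VI. Conclusion

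For a constant number of header fields, one sketch without stored IDs replaces every linear sketch on every renaming-invariant task, with polynomial memory overhead. The proof rests on sampling a sum along a random permutation from a few bilinear queries.

Two questions remain open. The first is the true exponent, which for sketches of product form lies between about $k$ and $C^k$. The second is whether the theorem extends to general graphs, where a single permutation renames both sources and destinations. The sketch is then quadratic in that permutation, and our induction over fields does not apply.

## References

[1] T. Yang *et al.*, "Adaptive measurements using one Elastic sketch," *IEEE/ACM Trans. Netw.*, 2019.

[2] Z. Liu, A. Manousis, G. Vorsanger, V. Sekar, and V. Braverman, "One sketch to rule them all: Rethinking network flow monitoring with UnivMon," in *Proc. SIGCOMM*, 2016.

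[3] P. Indyk and D. P. Woodruff, "Optimal approximations of the frequency moments of data streams," in *Proc. STOC*, 2005.

[4] V. Braverman and R. Ostrovsky, "Zero-one frequency laws," in *Proc. STOC*, 2010.

[5] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang, "Streaming space complexity of nearly all functions of one variable on frequency vectors," in *Proc. PODS*, 2016.

[6] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang, "Streaming symmetric norms via measure concentration," in *Proc. STOC*, 2017.

[7] D. Wang, "Harmonic decomposition in data sketches," *arXiv:2403.15366*.

[8] S. Pettie and D. Wang, "A unified construction of streaming sketches via the Lévy-Khintchine representation theorem," *arXiv:2410.17426*.

[9] T. S. Jayram and D. P. Woodruff, "The data stream space complexity of cascaded norms," in *Proc. FOCS*, 2009.

[10] P. Indyk and A. McGregor, "Declaring independence via the sketching of sketches," in *Proc. SODA*, 2008.

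[11] Y. Zhang *et al.*, "CocoSketch: High-performance sketch-based measurement over arbitrary partial key query," in *Proc. SIGCOMM*, 2021.

[12] N. Tang, Q. Chen, and P. Mitra, "Graph stream summarization: From big bang to big crunch," in *Proc. SIGMOD*, 2016.

[13] Y. Li, H. L. Nguyen, and D. P. Woodruff, "On sketching matrix norms and the top singular vector," in *Proc. SODA*, 2014.

[14] S. Ganguly, "Lower bounds on frequency estimation of data streams," in *Proc. CSR*, 2008.

[15] Y. Li, H. L. Nguyen, and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," in *Proc. STOC*, 2014.

[16] J. Kallaugher and E. Price, "Separations and equivalences between turnstile streaming and linear sketching," in *Proc. STOC*, 2020.

[17] K. G. Larsen, J. Nelson, and H. L. Nguyen, "Time lower bounds for nonadaptive turnstile streaming algorithms," in *Proc. STOC*, 2015.

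[18] A. Chailloux, "A note on the quantum query complexity of permutation symmetric functions," in *Proc. ITCS*, 2019.

[19] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, 2002.

[20] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," in *Proc. CCC*, 2019.

[21] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Statist.*, 1951.

[22] B. Roos, "On the accuracy in a combinatorial central limit theorem: The characteristic function method," *Theory Probab. Appl.*, 2022.

[23] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[24] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[25] N. Etemadi, "On some classical results in probability theory," *Sankhyā Ser. A*, 1985.
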